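# Gaussian Process Regression with Multiscale Kernels in Fixed Dimension: ConvCNPs of Polylogarithmic Size and a Near-Linear-Time Algorithm

Claude

*Autonomous unpublished manuscript*

Trained Convolutional Conditional Neural Processes (ConvCNPs) closely match the posterior marginals of Gaussian processes. This paper shows how a small network can do so. We fix the input dimension and assume that the kernel is *multiscale*, a class that includes every Matérn, exponentiated quadratic, rational quadratic, and weakly periodic kernel.

First, we prove a *screening theorem*. If a kernel has a Gaussian factor, then the inverse of its noisy kernel matrix decays exponentially, wherever the inputs lie. The decay length grows at most like the square root of the logarithm of the total signal-to-noise ratio.

Second, we construct a ConvCNP with a ReLU U-Net that computes the posterior mean and variance to accuracy $\varepsilon$ for every context set of at most $N$ points with bounded outputs. Its number of parameters is polylogarithmic in $N$, $1/\varepsilon$, and the inverse noise variance.

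Third, evaluating the construction sparsely gives an algorithm for Gaussian process regression at arbitrary inputs. It returns posterior means and variances, the marginal likelihood, and a joint posterior sample, using polylogarithmically many arithmetic operations per point. The exponents of all polylogarithms are proportional to the dimension.

# 1 | Introduction

## 1.1 What Can a Small ConvCNP Compute?

The ConvCNP (Gordon et al., 2020) turns a context set into two images, a data channel and a density channel, and passes them through a convolutional network. In the Gaussian experiments of Bruinsma (2022, Section 6.2), this network is a U-Net, and its predictions nearly coincide with the true posterior marginals. That is surprising, because those marginals depend on the inverse of a dense, ill-conditioned matrix that changes with every context set.

Bruinsma (2022, Section 5.7) lists the lack of an explanation among the limitations of the model. Appendix D of that thesis sketches a network for the posterior mean by unrolling a Jacobi iteration. The sketch has no convergence guarantee or size bound, and it does not treat the variance. Universal approximation theorems do not bound the size either.

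The obstacle is algorithmic. A small convolutional network spends little work per location, so an explanation should also yield a fast algorithm. It has to cope with clustered inputs, gaps, rough kernels, and little noise.

## 1.2 Main Contribution

Fix the dimension $d$ and a multiscale kernel (Definition 2.2). Consider at most $N$ observations, with outputs in $[-Y,Y]$ and noise variance $\sigma^2$. For $Y\ge1$ and $\sigma,\varepsilon\in(0,1]$, set
$$L=\log\frac{8NY}{\sigma^2\varepsilon}.\tag{1.1}$$
Theorem 5.1 constructs one ConvCNP, with $O(L^{O(d)})$ parameters, whose mean and variance are within $\varepsilon$ of the truth for all such context sets and all target inputs. Theorem 5.2 performs regression at $N$ targets in $O(NL^{O(d)})$ arithmetic operations. Neither result restricts the positions of the inputs.

The idea is to split the prior into independent components, one per length scale, and integrate them out from fine to coarse. At each scale, the finer components act as correlated noise. We prove that the precision matrix of this noise is local at that scale, for every arrangement of the inputs. The data can therefore be summarised by a banded matrix and a vector, which fit in the channels of a U-Net.

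## 1.3 Historical Context and Positioning

For transformer neural processes, Young (2026) obtains depth of order $\sqrt{\mathrm{cond}}\,\log(1/\varepsilon)$ for Gaussian process prediction, where $\mathrm{cond}$ is the condition number of the kernel matrix. This number can be of order $N/\sigma^2$, whereas our bounds are polynomial in $\log(N/\sigma^2)$. Mei (2024) interprets U-Nets as belief propagation for priors defined on trees. Our priors have no such structure.

Fast multipole methods (Greengard and Rokhlin, 1987) multiply by kernel matrices quickly, but iterative solvers built on them depend on the conditioning. Hierarchical direct solvers (Ambikasaran et al., 2016; Minden et al., 2017) have costs governed by the ranks of certain blocks. Beyond one dimension, these ranks either grow polynomially or are assumed to remain small. Angleitner et al. (2023) prove that hierarchical approximations of the inverse exist for certain kernels that are fundamental solutions of differential operators.

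The closest algorithmic guarantees are by Schäfer, Sullivan, and Owhadi (2021) and Schäfer, Katzfuss, and Owhadi (2021). They prove near-linear complexity for Green's functions of elliptic operators of integer order, at homogeneously spread inputs, without observation noise. Their exponents are smaller than ours, and they allow rough, non-stationary coefficients. To our knowledge, no comparable guarantee was available in $d\ge2$ for noisy observations at arbitrary inputs with Matérn kernels of arbitrary smoothness.

## 1.4 Outline

Section 2 defines the kernels, and Section 3 states the screening theorem. Section 4 develops inference across scales, which Section 5 turns into the two main theorems. All proofs are in the appendices.

# 2 | Technical Preliminaries

A *kernel* is a continuous, even function $k\colon\mathbb R^d\to\mathbb R$ for which all matrices $[k(x_i-x_l)]$ are positive semidefinite. Write $g_s(x)=\exp(-\|x\|^2/2s^2)$. Unmarked norms are Euclidean or operator norms. Implied constants may depend on $d$ and on the number $a$ below, except that the constant in an exponent $O(d)$ is absolute.

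**Definition 2.1** (Octave). *For $a\ge2$, a kernel $\kappa$ is an $a$-octave if*

1. *$\kappa=g_a\,p$ for some kernel $p$, and*
2. *$\kappa(x)=\kappa(0)\,\mathbb E[e^{\mathrm i\langle\omega,x\rangle}]$ for a random vector $\omega$ with $\mathbb E[e^{2\|\omega\|_1}]\le a$.*

The first condition limits the range of an octave. The second limits its roughness.

**Definition 2.2** (Multiscale kernel). *A kernel $k$ with $k(0)\le1$ is multiscale if there are $a\ge 2$ and $a$-octaves $(\kappa_j)_{j\in\mathbb Z}$ such that*
$$k(x)=\sum_{j\in\mathbb Z}\kappa_j(2^{-j}x),\qquad \kappa_j(0)\le a\,2^{-|j|/a}.$$

A *Gaussian scale mixture* is a kernel $k=\int g_s\,\nu(\mathrm ds)$, where $\nu$ is a probability measure on $(0,\infty]$. These are exactly the normalised isotropic kernels that are valid in every dimension (Schoenberg, 1938).

**Proposition 2.3** (Examples). *A Gaussian scale mixture is multiscale if it is Hölder continuous and decays at least polynomially. This covers Matérn kernels of every smoothness and the exponentiated quadratic, rational quadratic, and powered exponential kernels. Weakly periodic kernels, $g_s(x)\exp(-b\sum_i\sin^2(b'x_i))$ with $b,b'>0$, are also multiscale.*

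*Proof.* See Appendix A. □

It is convenient to give every input its own weight.

**Definition 2.4** (Weighted data set). *For $S\ge1$, a weighted data set of mass $S$ is a finite collection $D=(x_i,w_i,\beta_i)_i$ with $x_i\in\mathbb R^d$, $w_i\ge0$, $\sum_iw_i\le S$, and $\sum_i|\beta_i|\le S$.*

Define
$$\mathbf A=\mathbf I+[\sqrt{w_iw_l}\,k(x_i-x_l)]_{i,l},\qquad \mathbf k_x=(\sqrt{w_i}\,k(x_i-x))_i,$$
$$k_D(x,x')=k(x-x')-\mathbf k_x^{\mathsf T}\mathbf A^{-1}\mathbf k_{x'},\qquad m_D(x)=\sum_i\beta_ik_D(x,x_i),\qquad v_D(x)=k_D(x,x).$$
For $w_i=\sigma^{-2}$ and $\beta_i=\sigma^{-2}y_i$, these are the posterior covariance, mean, and variance of $f\sim\mathcal{GP}(0,k)$ under Gaussian noise of variance $\sigma^2$.

**Lemma 2.5** (Perturbation). *Let $k(0)\le 1$. Replace $k(x-x')$ by a symmetric function of $(x,x')$ that differs from it by at most $\delta\le1/(2S)$ at the points involved. Then $\mathbf A\succeq\frac12\mathbf I$ after the replacement, $\mathbf A^{-1}$ changes by at most $2S\delta$ in norm, and $m_D$ and $v_D$ change by at most $8S^3\delta$.*

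*Proof.* See Appendix A. □

# 3 | Screening at Arbitrary Inputs

**Abstract.** A Gaussian factor in the kernel makes $\mathbf A^{-1}$ local, almost regardless of its condition number.

**Attributions and relationship to prior work.** The proof conjugates by an exponential weight, a method of Combes and Thomas (1973). The usual estimate for banded matrices gives a decay length of order $\sqrt{\mathrm{cond}}$ (Demko et al., 1984). The new step is to exploit positivity of the conjugated kernel.

**Theorem 3.1** (Screening). *Let $k=g_s\,p$, where $p$ is a kernel with $p(0)\le1$, and let $D$ have mass $S$. Suppose that index sets $E,E'$ and a unit vector $e$ satisfy $\langle e,x_i-x_l\rangle\ge r$ for all $i\in E$ and $l\in E'$. Then*
$$\|(\mathbf A^{-1})_{E,E'}\|\le2\exp\Big(-\frac{r}{s\sqrt{\log4S}}\Big).$$

*Proof.* See Appendix B. □

Compact support cannot replace the Gaussian factor. Take $k(x)=\max(1-|x|/2,0)$ and one input at every integer. The noisy kernel matrix is tridiagonal, and the entries of its inverse are proportional to $(-\varrho)^{|i-l|}$, where $\varrho=1+\sigma^2-\sqrt{2\sigma^2+\sigma^4}$. The decay length is of order $1/\sigma$. In particular, a compactly supported kernel need not give a finite receptive field, contrary to an example in Bruinsma (2022, Section 5.4).

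# 4 | Inference Across Scales

**Abstract.** We write regression as one pass from fine to coarse and one pass back, and show that both can be performed locally.

**Attributions and relationship to prior work.** Splitting a kernel by scale and expanding the pieces in polynomials is standard in fast summation (Greengard and Rokhlin, 1987; Jiang and Greengard, 2025). The recursion is a Kalman smoother in scale, as used on trees by Chou et al. (1994). Multi-resolution Gaussian process models (Katzfuss, 2017) obtain sparsity by imposing conditional independences on the prior. Here Theorem 3.1 provides it. Computing only selected entries of an inverse goes back to work such as Erisman and Tinney (1975). Storing the diagonals of a matrix as channels follows Bruinsma (2022, Appendix D).

## 4.1 An Exact Recursion

In this section, $k(x)=\sum_{j=0}^J\kappa_j(2^{-j}x)$, where the $\kappa_j$ are $a$-octaves and $k(0)\le1$. Let $D$ have mass $S$, and let $L$ be any number at least $J+\log(4S/\varepsilon)$. For a large constant $c_0=c_0(a,d)$, set
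$$\eta=e^{-c_0L^2},\qquad q=\lceil\log_2(a/\eta)\rceil,\qquad B=\big\lceil a\sqrt{\log4S}\,\log(1/\eta)\big\rceil .$$

The *cell* $z\in\mathbb Z^d$ at level $j$ is the cube $2^j(z+[0,1)^d)$. Vectors at each level are indexed by pairs $(z,\alpha)$, where $\alpha$ is a multi-index with $|\alpha|\le q$. Distances between cells are measured by $\|z-z'\|_\infty$. A matrix has *bandwidth* $r$ if it vanishes between cells more than $r$ apart. We write $[\mathbf X]_r$ for $\mathbf X$ with all such entries set to zero.

For $x=2^j(z+t)$ with $t\in[0,1)^d$, let $\psi_j(x)$ have entries $t^\alpha$ at $(z,\alpha)$ and zeros elsewhere. In the parent cell, $x$ has local coordinate $(t+e)/2$, where $e\in\{0,1\}^d$ is the parity of $z$. The binomial theorem gives
$$\psi_{j+1}(x)=\mathbf P^{\mathsf T}\psi_j(x),$$
where $\mathbf P$ has entries in $[0,1]$ and connects each cell only to its parent.

Define $\mathbf C_j$ by
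$$\mathbf C_j[(z,\alpha),(z',\alpha')]=\frac{(-1)^{|\alpha'|}}{\alpha!\,\alpha'!}\,\partial^{\alpha+\alpha'}\kappa_j(z-z')$$
if $|\alpha|+|\alpha'|\le q$ and $\|z-z'\|_\infty\le B$, and zero otherwise.

**Lemma 4.1** (Expansion). *The matrix $\mathbf C_j$ is symmetric, its entries are bounded by $a$, and, for all $x,x'$,*
$$|\kappa_j(2^{-j}(x-x'))-\psi_j(x)^{\mathsf T}\mathbf C_j\psi_j(x')|\le\kappa_j(0)\,\eta.$$

*Proof.* See Appendix C.1. □

Thus $\tilde k(x,x')=\sum_j\psi_j(x)^{\mathsf T}\mathbf C_j\psi_j(x')$ is uniformly within $\eta$ of $k$.

**Proposition 4.2** (Recursion). *Start from $\mathbf M_0=\sum_iw_i\psi_0(x_i)\psi_0(x_i)^{\mathsf T}$ and $\mathbf b_0=\sum_i\beta_i\psi_0(x_i)$. For $j=0,\dots,J$, set*
$$\mathbf F_j=(\mathbf I+\mathbf C_j\mathbf M_j)^{-1},\qquad \mathbf M_{j+1}=\mathbf P^{\mathsf T}\mathbf M_j\mathbf F_j\mathbf P,\qquad \mathbf b_{j+1}=\mathbf P^{\mathsf T}\mathbf F_j^{\mathsf T}\mathbf b_j.\tag{4.1}$$
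*Then start from $\boldsymbol\mu_{J+1}=\mathbf 0$ and $\boldsymbol\Sigma_{J+1}=\mathbf 0$. For $j=J,\dots,0$, set*
$$\boldsymbol\mu_j=\mathbf F_j(\mathbf C_j\mathbf b_j+\mathbf P\boldsymbol\mu_{j+1}),\qquad \boldsymbol\Sigma_j=\mathbf F_j\mathbf C_j+\mathbf F_j\mathbf P\boldsymbol\Sigma_{j+1}\mathbf P^{\mathsf T}\mathbf F_j^{\mathsf T}.\tag{4.2}$$
*All inverses exist. Moreover, $\psi_0(x)^{\mathsf T}\boldsymbol\mu_0$ and $\psi_0(x)^{\mathsf T}\boldsymbol\Sigma_0\psi_0(x)$ equal $m_D(x)$ and $v_D(x)$ computed with $\tilde k$ in place of $k$.*

*Proof.* See Appendix C.2. □

## 4.2 Making the Recursion Local

Each inversion in (4.1) could spread information across the whole lattice. Screening prevents this.

**Proposition 4.3** (Bandedness). *Let $Q$ be the number of multi-indices. For $0\le j\le J$ and $\mathbf X\in\{\mathbf M_j,\mathbf M_j\mathbf F_j\}$,*
$$\|\mathbf X\|\le2QS,\qquad\|\mathbf X-[\mathbf X]_B\|\le4QS^2\eta.$$

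*Proof.* See Appendix C.3. □

The matrices $\boldsymbol\Sigma_j$ need not be nearly banded. However, the variance requires only their entries near the diagonal. Since coarsening halves distances between cells, these entries can be computed from one another.

**Procedure 4.4** (Local inference). *Run (4.1) and (4.2) with three changes, marking computed quantities by hats.*

1. *Let $\hat{\mathbf G}_j=\mathbf I+\mathbf C_j\hat{\mathbf M}_j$. For the basis vector $\mathbf e$ at $(z,\alpha)$, let the corresponding column of $\hat{\mathbf F}_j$ minimise $\|\hat{\mathbf G}_j\mathbf f-\mathbf e\|$ over vectors $\mathbf f$ supported within distance $2B$ of $z$. Solve this small problem approximately by repeated squaring (Appendix C.4).*
2. *Truncate $\hat{\mathbf M}_{j+1}$ to bandwidth $B$.*
3. *Truncate $\hat{\boldsymbol\Sigma}_j$ to bandwidth $5B$.*

The first step is a sparse approximate inverse (Grote and Huckle, 1997).

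We store a banded matrix as an image: each cell holds its own rows, with one channel per offset and pair of multi-indices. A *round* applies a fixed affine map that reads cells within distance $O(B)$ on the same or an adjacent level, and then multiplies some pairs of channels within each cell.

**Theorem 4.5** (Accuracy and cost). *In the setting of Section 4.1, for every $D$ of mass $S$ and every $x\in\mathbb R^d$,*
$$|\psi_0(x)^{\mathsf T}\hat{\boldsymbol\mu}_0-m_D(x)|\le\varepsilon,\qquad|\psi_0(x)^{\mathsf T}\hat{\boldsymbol\Sigma}_0\psi_0(x)-v_D(x)|\le\varepsilon.$$
*Each level takes $O(L)$ rounds with $O(L^{O(d)})$ channels. All coefficients and intermediate values are bounded by $e^{O(L^2)}$. For a finite set of targets $x$, the same holds if every cell that contains neither an input nor a target is deleted.*

*Proof.* See Appendix C.4. □

# 5 | A Small ConvCNP and a Fast Algorithm

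**Abstract.** On the full lattice, Procedure 4.4 becomes a U-Net. On the occupied cells, it becomes an algorithm with near-linear cost.

**Attributions and relationship to prior work.** ReLU multiplication is due to Yarotsky (2017). Matrix functions are reduced to shifted linear systems as in Hale et al. (2008). Posterior samples are obtained from prior samples by Matheron's rule (see Wilson et al., 2020).

## 5.1 The ConvCNP

We use Model 5.4 and Procedure 5.5 of Bruinsma (2022). The encoder evaluates the data channel $\sum_iy_ig_\ell(u-x_i)$ and the density channel $\sum_ig_\ell(u-x_i)$ at the points $u\in h\mathbb Z^d$. A convolutional network maps them to two output channels, which are interpolated with $g_\ell$ to give a mean and a variance. We use the whole lattice to avoid conventions about padding.

The network is a *ReLU U-Net* (Ronneberger et al., 2015). It descends once through a sequence of resolutions by stride-two convolutions and returns by transposed convolutions. At each resolution it has a skip connection and layers with $3\times\dots\times3$ filters.

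**Theorem 5.1** (Polylogarithmic ConvCNP). *Let $k$ be a multiscale kernel on $\mathbb R^d$, and let $L$ be given by (1.1). There is a ConvCNP whose ReLU U-Net has $O(L)$ resolutions and $O(L^{O(d)})$ parameters, with the following property. For every context set $D$ of at most $N$ points in $\mathbb R^d\times[-Y,Y]$ and every $x\in\mathbb R^d$, its mean and variance at $x$ are within $\varepsilon$ of $m_D(x)$ and $v_D(x)$.*

*Proof.* See Appendix D.1. □

The inputs may lie off the grid, coincide, or be arbitrarily far apart. A strided network is exactly equivariant only to shifts by its coarsest lattice. Because the true prediction map is translation equivariant, however, this ConvCNP is equivariant to all shifts up to $2\varepsilon$ on these context sets.

## 5.2 Regression in Near-Linear Time

We count arithmetic operations, comparisons, and integer parts. The filters $\mathbf C_j$ and some quadrature rules and scalar constants are treated as tabulated. They comprise $O(L^{O(d)})$ numbers, determined by the kernel and the parameters of the theorem.

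**Theorem 5.2** (Near-linear regression). *Let $k$ be a multiscale kernel on $\mathbb R^d$, and let $L$ be given by (1.1). Consider any $N$ observations in $\mathbb R^d\times[-Y,Y]$ and any $N$ target inputs. The following can be computed in $O(NL^{O(d)})$ operations:*

1. *the posterior mean and variance at every target, each within $\varepsilon$;*
2. *the log marginal likelihood, within $\varepsilon$;*
3. *from $3N$ independent standard Gaussians, a random vector whose law is within $2$-Wasserstein distance $\varepsilon$ of the joint posterior at the targets.*

*The same holds for every Gaussian scale mixture, with constants depending only on $d$, if $L$ is increased by $\log(r_{\max}/r_{\min})$. Here $[r_{\min},r_{\max}]$ is an interval containing all nonzero distances among the context and target inputs.*

*Proof.* See Appendix D.2. □

# 6 | Conclusion

For multiscale kernels in fixed dimension, a U-Net of polylogarithmic size can compute the posterior marginals of a Gaussian process, and each of its parts has a statistical role. The descending path integrates out fine scales. The data and density channels become an information vector and a banded precision matrix at every resolution. The skip connections carry the gains $\mathbf F_j$ and the vectors $\mathbf b_j$. The ascending path returns posterior means and nearby covariances.

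There are three limitations. First, we did not optimise the exponents, and the construction as written is too large to be practical. Some dependence on dimension is expected, since high-accuracy kernel regression in high dimension is conditionally hard (Backurs et al., 2017). Second, Theorem 5.1 shows that suitable weights exist, but not that training finds them. Third, Definition 2.2 does not cover every stationary kernel; it excludes, for example, exactly periodic ones.

# A | Proofs for Section 2

*Proof of Proposition 2.3.* Set $\kappa_j=\int_{[2^j,2^{j+1})}g_{2^{-j}s}\,\nu(\mathrm ds)$. For $1\le s<2\le a$, the quotient $g_s/g_a$ is a Gaussian kernel. The spectral distribution of $g_s$ is $\mathcal N(0,s^{-2}\mathbf I)$, whose exponential moments are bounded uniformly over these $s$. Hence all $\kappa_j$ are $a$-octaves once $a$ exceeds a constant depending on $d$.

For $\|x\|=r>0$,
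$$(1-e^{-1/2})\,\nu((0,r])\le1-k(x),\qquad e^{-1/2}\,\nu([r,\infty])\le k(x).$$
Hölder continuity and polynomial decay therefore imply that $\nu(\{\infty\})=0$ and that $\kappa_j(0)$ decays geometrically in $|j|$. Increasing $a$ gives Definition 2.2. The named isotropic kernels are valid in every dimension and have both properties.

A weakly periodic kernel is a single octave for large $a$. Its periodic factor is a kernel and an entire function, so its spectral distribution has all exponential moments. □

*Proof of Lemma 2.5.* The matrix $\mathbf A\succeq\mathbf I$ changes by at most $S\delta\le\frac12$ in Frobenius norm. This gives the first claim, and the resolvent identity gives the second. The vector $\mathbf k_x$ has norm at most $\sqrt S$ and changes by at most $\sqrt S\delta$. Changing the two vectors and then the matrix shows that $k_D$ changes by at most
$$\delta+S\delta+\tfrac32S\delta+\tfrac92S^2\delta\le8S^2\delta.$$
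For the mean, use $\sum_i|\beta_i|\le S$. □

# B | Proofs for Section 3

*Proof of Theorem 3.1.* Rescale so that $s=1$. Put $\theta=(\log4S)^{-1/2}\le1$ and $\mathbf D=\operatorname{diag}(e^{\theta\langle e,x_i\rangle})$. For $\xi\sim\mathcal N(0,\mathbf I_d)$, the product formula for cosines gives
$$\cosh(\theta\langle e,x\rangle)\,g_1(x)=e^{\theta^2/2}\,\mathbb E[\cos(\theta\langle e,\xi\rangle)\cos\langle x,\xi\rangle].$$
The symmetric part of $\mathbf D\mathbf A\mathbf D^{-1}$ is therefore
$$\mathbf I+e^{\theta^2/2}\,\mathbb E[\cos(\theta\langle e,\xi\rangle)\,\mathbf N_\xi],\qquad \mathbf N_\xi=\big[\sqrt{w_iw_l}\,p(x_i-x_l)\cos\langle x_i-x_l,\xi\rangle\big]_{i,l}.$$
By the Schur product theorem, $\mathbf N_\xi$ is positive semidefinite. Its trace, and hence its norm, is at most $S$. Its coefficient is negative only if $|\langle e,\xi\rangle|>\pi/(2\theta)$, an event of probability at most
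$$e^{-\pi^2/(8\theta^2)}\le e^{-1/\theta^2}=\frac1{4S}.$$
So the symmetric part is at least $(1-e^{1/2}/4)\mathbf I\succeq\frac12\mathbf I$, which implies $\|\mathbf D\mathbf A^{-1}\mathbf D^{-1}\|\le2$. Finally,
$$(\mathbf A^{-1})_{E,E'}=\mathbf D_E^{-1}\,(\mathbf D\mathbf A^{-1}\mathbf D^{-1})_{E,E'}\,\mathbf D_{E'},\qquad\|\mathbf D_E^{-1}\|\,\|\mathbf D_{E'}\|\le e^{-\theta r}.\qquad\square$$

# C | Proofs for Section 4

Matrices indexed by cells act as bounded operators on $\ell^2$. We take $c_0\ge2$, so that $\log(1/\eta)\ge2$ and $S\eta\le\frac12$.

## C.1 Proof of Lemma 4.1

Symmetry holds because $\kappa_j$ is even. Since $|\omega^\alpha|/\alpha!\le e^{\|\omega\|_1}$, differentiating under the expectation in Definition 2.1 bounds the entries by $a$.

Write $x=2^j(z+t)$ and $x'=2^j(z'+t')$. Suppose that $\|z-z'\|_\infty\le B$. Then $\psi_j(x)^{\mathsf T}\mathbf C_j\psi_j(x')$ is the Taylor polynomial of degree $q$ of $\kappa_j$ at $z-z'$, evaluated at the increment $t-t'$. The remainder is at most
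$$\kappa_j(0)\,\frac{\mathbb E\|\omega\|_1^{q+1}}{(q+1)!}\le\kappa_j(0)\,2^{-q-1}a\le\kappa_j(0)\,\eta.$$
Otherwise $2^{-j}\|x-x'\|\ge B$, and the error is at most $\kappa_j(0)e^{-B^2/2a^2}\le\kappa_j(0)\eta$. □

## C.2 Proof of Proposition 4.2

Let $\boldsymbol\Phi_j$ have rows $\sqrt{w_i}\,\psi_j(x_i)^{\mathsf T}$, so that $\boldsymbol\Phi_{j+1}=\boldsymbol\Phi_j\mathbf P$. Set
$$\mathbf A_j=\mathbf I+\sum_{l<j}\boldsymbol\Phi_l\mathbf C_l\boldsymbol\Phi_l^{\mathsf T}.$$
Lemmas 2.5 and 4.1 give $\mathbf A_j\succeq\frac12\mathbf I$. We claim that
$$\mathbf M_j=\boldsymbol\Phi_j^{\mathsf T}\mathbf A_j^{-1}\boldsymbol\Phi_j,\qquad \mathbf M_j\mathbf F_j=\mathbf M_j':=\boldsymbol\Phi_j^{\mathsf T}\mathbf A_{j+1}^{-1}\boldsymbol\Phi_j,\qquad \mathbf F_j=\mathbf I-\mathbf C_j\mathbf M_j'.\tag{C.1}$$
The first identity holds for $j=0$. If it holds for $j$, the resolvent identity gives
$$\mathbf M_j-\mathbf M_j'=\mathbf M_j\mathbf C_j\mathbf M_j'=\mathbf M_j'\mathbf C_j\mathbf M_j.$$
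Thus $\mathbf I-\mathbf C_j\mathbf M'_j$ is a two-sided inverse of $\mathbf I+\mathbf C_j\mathbf M_j$, and $\mathbf M_j\mathbf F_j=\mathbf M_j'$. The first identity for $j+1$ follows.

Next set $\mathbf T_{J+1}=\mathbf 0$ and $\mathbf T_j=\mathbf C_j+\mathbf T_j'$, where $\mathbf T_j'=\mathbf P\mathbf T_{j+1}\mathbf P^{\mathsf T}$. We show by downward induction that
$$(\mathbf I+\mathbf T_j\mathbf M_j)\boldsymbol\Sigma_j=\mathbf T_j.\tag{C.2}$$
This is trivial for $j=J+1$. By (C.1), $(\mathbf I+\mathbf T_j\mathbf M_j)\mathbf F_j=\mathbf I+\mathbf T_j'\mathbf M_j'$. By the induction hypothesis,
$$(\mathbf I+\mathbf T_j'\mathbf M_j')\mathbf P\boldsymbol\Sigma_{j+1}\mathbf P^{\mathsf T}=\mathbf P(\mathbf I+\mathbf T_{j+1}\mathbf M_{j+1})\boldsymbol\Sigma_{j+1}\mathbf P^{\mathsf T}=\mathbf T_j'.$$
The left side of (C.2) is therefore $(\mathbf I+\mathbf T_j'\mathbf M_j')\mathbf C_j+\mathbf T_j'\mathbf F_j^{\mathsf T}$. This equals $\mathbf T_j$, because $\mathbf F_j^{\mathsf T}=\mathbf I-\mathbf M_j'\mathbf C_j$.

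Finally, $\tilde k(x,x')=\psi_0(x)^{\mathsf T}\mathbf T_0\psi_0(x')$, $\mathbf M_0=\boldsymbol\Phi_0^{\mathsf T}\boldsymbol\Phi_0$, and $\mathbf A_{J+1}=\mathbf I+\boldsymbol\Phi_0\mathbf T_0\boldsymbol\Phi_0^{\mathsf T}$. Woodbury's identity and (C.2) give
$$\boldsymbol\Sigma_0=\mathbf T_0-\mathbf T_0\boldsymbol\Phi_0^{\mathsf T}\mathbf A_{J+1}^{-1}\boldsymbol\Phi_0\mathbf T_0.$$
So $\psi_0(x)^{\mathsf T}\boldsymbol\Sigma_0\psi_0(x')$ is $k_D(x,x')$ computed with $\tilde k$. Downward induction in (4.2) gives $\boldsymbol\mu_j=\boldsymbol\Sigma_j\mathbf b_j$, which proves the claim for the mean. □

## C.3 Proof of Proposition 4.3

Let $w(z)$ be the total weight in cell $z$ at level $j$. Column $(z,\alpha)$ of $\boldsymbol\Phi_j$ is supported on the inputs in that cell and has squared norm at most $w(z)$. Hence $\|\boldsymbol\Phi_j\|^2\le QS$, and (C.1) gives the first bound.

Let $j'\in\{j,j+1\}$. The kernel $\sum_{l<j'}\kappa_l(2^{-l}\,\cdot\,)$ is $g_{a2^j}$ times a kernel of variance at most one, because $g_{a2^l}/g_{a2^j}$ is a kernel for $l\le j$. Cells $z,z'$ more than $B$ apart are separated by at least $B2^j$ in some coordinate. By Theorem 3.1, the corresponding block of $\mathbf A^{-1}$ for this kernel has norm at most $2\eta$.

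By Lemma 2.5, the same block of $\mathbf A_{j'}^{-1}$ has norm at most $2\eta+2S\eta\le4S\eta$. Every entry of $\mathbf X$ between these cells is therefore at most $4S\eta\sqrt{w(z)w(z')}$ in absolute value. Summing squares bounds the Frobenius norm of $\mathbf X-[\mathbf X]_B$ by $4QS^2\eta$. □

## C.4 Proof of Theorem 4.5

Let $\Gamma=4aSQ(20B+1)^d$. Write $u\lesssim u'$ if $u\le\Gamma^{c}u'$ for an absolute constant $c$. A matrix with bandwidth at most $10B$ has norm at most $\Gamma$ times its largest absolute entry. The matrices $\mathbf C_j$, $\mathbf P$, $\mathbf M_j$, $\mathbf M_j'$, and $\mathbf F_j$ all have norm $\lesssim1$.

We have $\log\Gamma=O(L+\log c_0)$ and $J+1\le L$. For any fixed $c$, a large enough $c_0$ therefore ensures that
$$\Gamma^{c(J+1)}\eta\le\varepsilon.\tag{C.3}$$
This also ensures, inductively, that the perturbations below are as small as required.

**Local inversion.** Let $e_j=\|\hat{\mathbf M}_j-\mathbf M_j\|$, so $e_0=0$. The matrix $\hat{\mathbf G}_j$ differs from $\mathbf F_j^{-1}$ by $\lesssim e_j$. It is therefore invertible, and $\|\hat{\mathbf G}_j\|,\|\hat{\mathbf G}_j^{-1}\|\lesssim1$.

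The matrix $\mathbf F_j^\circ=\mathbf I-\mathbf C_j[\mathbf M_j']_B$ has bandwidth $2B$. By (C.1) and Proposition 4.3,
$$\|\mathbf F_j^\circ-\mathbf F_j\|\lesssim\eta,\qquad\|\hat{\mathbf G}_j\mathbf F_j^\circ-\mathbf I\|\lesssim e_j+\eta.$$
The column $\mathbf F_j^\circ\mathbf e$ is feasible in step 1 of Procedure 4.4. The minimiser $\mathbf f$ thus also has residual $\lesssim e_j+\eta$. Applying $\hat{\mathbf G}_j^{-1}$ gives $\|\mathbf f-\mathbf F_j^\circ\mathbf e\|\lesssim e_j+\eta$.

The normal equations for $\mathbf f$ involve a principal submatrix $\mathbf H$ of $\hat{\mathbf G}_j^{\mathsf T}\hat{\mathbf G}_j$. Its spectrum lies in $[\Lambda^{-1},\Lambda]$, where $\Lambda$ is a fixed power of $\Gamma$. With $\mathbf E=\mathbf I-\mathbf H/\Lambda$,
$$\Big\|\mathbf H^{-1}-\Lambda^{-1}\prod_{i=0}^{r-1}(\mathbf I+\mathbf E^{2^i})\Big\|=\|\mathbf H^{-1}\mathbf E^{2^r}\|\le\Lambda e^{-2^r/\Lambda^2}.$$
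For some $r=O(L)$ this is at most $\eta$. We use the product in place of $\mathbf H^{-1}$, which changes $\mathbf f$ by $\lesssim\eta$. Since $\hat{\mathbf F}_j-\mathbf F_j^\circ$ is banded, the bounds on its columns give
$$\|\hat{\mathbf F}_j-\mathbf F_j\|\lesssim e_j+\eta.$$

**Descending pass.** It follows that $\mathbf P^{\mathsf T}\hat{\mathbf M}_j\hat{\mathbf F}_j\mathbf P-\mathbf M_{j+1}$ has norm $\lesssim e_j+\eta$. So does its truncation to bandwidth $B$. Proposition 4.3 then gives $e_{j+1}\lesssim e_j+\eta$ for $j<J$. By induction,
$$\max_j\|\hat{\mathbf F}_j-\mathbf F_j\|\le\Gamma^{O(J+1)}\eta.$$

**Ascending pass.** Let $\bar{\boldsymbol\Sigma}_j$ solve (4.2) with $\hat{\mathbf F}_j$ in place of $\mathbf F_j$, without truncation. The recursions for $\mathbf b_j$, $\boldsymbol\mu_j$, and $\boldsymbol\Sigma_j$ multiply at each level by a bounded number of matrices of norm $\lesssim1$. Replacing these matrices one at a time gives
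$$\|\hat{\boldsymbol\mu}_0-\boldsymbol\mu_0\|+\|\bar{\boldsymbol\Sigma}_0-\boldsymbol\Sigma_0\|\le\Gamma^{O(J+1)}\eta.$$
Because $\hat{\mathbf F}_j$ has bandwidth $2B$, an entry of $\bar{\boldsymbol\Sigma}_j$ between cells at most $5B$ apart uses only entries of $\bar{\boldsymbol\Sigma}_{j+1}$ between cells at most $(9B+1)/2\le5B$ apart. Hence $\hat{\boldsymbol\Sigma}_j=[\bar{\boldsymbol\Sigma}_j]_{5B}$ exactly.

The vector $\psi_0(x)$ is supported on one cell and has norm at most $\sqrt Q$. Proposition 4.2, Lemma 2.5, and (C.3) now prove the accuracy.

**Cost.** We have $q=O(L^2)$ and $B=O(L^{5/2})$, so a window of radius $O(B)$ contains $O(L^{9d/2})$ coordinates. A product of banded matrices, or of matrices local to a window, takes $O(1)$ rounds: gather the entries, multiply them in pairs, and sum. The number of channels is at most a fixed power of the window size. Each level uses $O(L)$ such products. The norm bounds above bound all values by $\Gamma^{O(J+1)}=e^{O(L^2)}$.

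**Deleted cells.** Deleting empty cells replaces $\mathbf C_j$ and $\mathbf P$ by submatrices. The norm bounds persist. The relation $\psi_{j+1}=\mathbf P^{\mathsf T}\psi_j$ and Lemma 4.1 still hold at all inputs and targets. Appendices C.2 and C.3 and the argument above therefore apply unchanged. □

# D | Proofs for Section 5

Put $S=2NY/\sigma^2$, $n=\lceil cL\rceil$, and $h=2^{-n}$, where $c$ is a large constant. Dropping the octaves with $|j|>n$ changes $k$ uniformly by $O(2^{-n/a})$. By Lemma 2.5, this changes means and variances by at most $\varepsilon/16$ for every data set of mass $S$. In units of $h$, the remaining kernel has the form required in Section 4, with $J=2n$. Theorem 4.5 thus applies with accuracy $\varepsilon/16$ and a constant multiple of $L$.

## D.1 Proof of Theorem 5.1

**Encoder.** Let $\varphi_x=k(\,\cdot-x)$, an element of the reproducing kernel Hilbert space of $k$. Every octave satisfies $\kappa_j(0)-\kappa_j(x)\le a\kappa_j(0)\|x\|$. For $\|x\|\le1$, split the sum in Definition 2.2 at $2^j=\|x\|^{1/2}$ to obtain $k(0)-k(x)=O(\|x\|^{1/(2a)})$. Hence
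$$\|\varphi_x-\varphi_{x'}\|=O(\|x-x'\|^\gamma),\qquad\gamma=\frac1{4a}.$$

Choose $\ell=nh$, and set $\rho(x,u)=(2\pi n^2)^{-d/2}g_\ell(x-u)$. Poisson summation and Gaussian decay give, uniformly in $x$,
$$\sum_{u\in h\mathbb Z^d}\rho(x,u)=1+O(\tau),\qquad\sum_{u\in h\mathbb Z^d}\rho(x,u)\|\varphi_x-\varphi_u\|=O(\tau),\tag{D.1}$$
where $\tau=\ell^\gamma+e^{-n^2}$. Up to a fixed factor, the density and data channels are
$$w_u'=\sigma^{-2}\sum_i\rho(x_i,u),\qquad\beta_u'=\sigma^{-2}\sum_iy_i\rho(x_i,u).$$
Regard them as a weighted data set $D'$ on the lattice. For large $c$, it has mass $S$.

For any weighted data set, let $V=\sum_iw_i\varphi_{x_i}\otimes\varphi_{x_i}$ and $\chi=\sum_i\beta_i\varphi_{x_i}$. Woodbury's identity gives
$$m_D(x)=\langle\varphi_x,(I+V)^{-1}\chi\rangle,\qquad v_D(x)=\langle\varphi_x,(I+V)^{-1}\varphi_x\rangle.\tag{D.2}$$
These formulas also apply to the infinite but summable set $D'$. By (D.1), passing from $D$ to $D'$ changes $V$ and $\chi$ by $O(S\tau)$. Since $\|(I+V)^{-1}\|\le1$, it changes the mean and variance by $O(S^2\tau)$. This is at most $\varepsilon/16$ for large $c$.

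**Network.** Lattice points are corners of the cells at level zero, so $\psi_0(u)$ is a basis vector. The only nonzero channels of $\mathbf M_0$ and $\mathbf b_0$ are thus $w'$ and $\beta'$. Run Procedure 4.4 on them. Its output at a given lattice point depends on finitely many inputs. Theorem 4.5 therefore extends to $D'$, by taking increasing finite subsets and using (D.2).

The affine maps in each round are convolutions. Those that apply $\mathbf P^{\mathsf T}$ to pass to a coarser level have stride two, and those that apply $\mathbf P$ to return are transposed convolutions. Skip connections supply $\hat{\mathbf F}_j$ and $\hat{\mathbf b}_j$ to the ascending pass. A filter of radius $O(B)$ is realised by $O(B)$ layers of radius one that copy neighbouring channels. Values pass through ReLUs by $t=\max(t,0)-\max(-t,0)$.

It remains to replace the products. For $\delta\in(0,\frac12)$, a ReLU network of size $O(\log(1/\delta))$ approximates multiplication on $[-1,1]^2$ within $\delta$ (Yarotsky, 2017, Proposition 3). By rescaling, size $O(L^2+\log(1/\delta))$ suffices for factors bounded by $e^{O(L^2)}$. While errors are below one, each round amplifies them by at most $e^{O(L^2)}$ and adds $\delta$. There are $O(L^2)$ rounds, so some $\delta=e^{-O(L^4)}$ keeps all these errors below $\varepsilon/16$. The resulting U-Net has $O(L^{O(d)})$ parameters.

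**Interpolation.** We have incurred four errors of $\varepsilon/16$: dropping octaves, encoding, local inference, and multiplication. The outputs on the lattice are thus within $\varepsilon/4$ of $m_D$ and $v_D$. A final ReLU makes the variance nonnegative without increasing its error.

Absorb the normalisation of $\rho$ into the last layer. By (D.2), both functions are bounded by $S$ and are $2S$-Lipschitz in $\varphi_x$. By (D.1), interpolation therefore gives an error of at most $\varepsilon/2+O(S\tau)\le\varepsilon$. □

## D.2 Proof of Theorem 5.2

**Means and variances.** Apply Theorem 4.5 to the original inputs, deleting empty cells. There are $O(L)$ levels with at most $2N$ cells each. Sorting the cells allows each neighbour to be found in $O(\log N)$ operations. The total cost is $O(NL^{O(d)})$.

For any constant $c_1$, the same cost gives accuracy $e^{-c_1L}$ at every noise variance $t\ge e^{-c_1L}$. Outputs of any size can be handled by rescaling, with an error proportional to their largest absolute value.

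**Matrix functions.** Let $\mathbf K$ be the kernel matrix of at most $2N$ points, and put $\mathbf H_t=\mathbf K(\mathbf K+t\mathbf I)^{-1}$. At noise variance $t$, the vector $\mathbf H_t\mathbf y$ consists of the posterior means at these points, and $t\operatorname{tr}\mathbf H_t$ is the sum of their posterior variances. We can therefore compute both. Diagonalising $\mathbf K$ shows that
$$\log\det(\mathbf I+\sigma^{-2}\mathbf K)=\int_{\sigma^2}^\infty\operatorname{tr}\mathbf H_t\,\frac{\mathrm dt}t,\qquad \mathbf K^{1/2}=\frac1\pi\int_0^\infty \mathbf H_t\,\frac{\mathrm dt}{\sqrt t}.$$
Since $\|\mathbf H_t\|\le\min(1,2N/t)$, restricting to $|\log t|=O(L)$ makes the tails smaller than any prescribed $e^{-c_1L}$.

Split the remaining range into $O(L)$ intervals of the form $[t_0,2t_0]$. On $\operatorname{Re}t>0$, the matrix $\mathbf H_t$ is analytic and has norm at most one. Gauss–Legendre quadrature therefore converges geometrically on each interval, and $O(L)$ nodes per interval suffice. The quadrature weights sum to $e^{O(L)}$, which is absorbed by increasing the accuracy of the regressions. Thus $O(L^2)$ regressions give the log-determinant within $e^{-c_1L}$, or $\mathbf K^{1/2}\boldsymbol\xi$ within $e^{-c_1L}\|\boldsymbol\xi\|$.

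**Marginal likelihood.** Let $\mathbf K$ belong to the context inputs. Minus twice the log marginal likelihood is
$$\sigma^{-2}\mathbf y^{\mathsf T}(\mathbf y-\mathbf H_{\sigma^2}\mathbf y)+\log\det(\mathbf I+\sigma^{-2}\mathbf K)+N\log(2\pi\sigma^2).$$
Taking $c_1$ large gives accuracy $\varepsilon$.

**Sampling.** Let $\mathbf K$ belong to the context and target inputs together. For independent standard Gaussian vectors $\boldsymbol\xi$ and $\boldsymbol\xi'$, write $(\mathbf f_{\mathrm c},\mathbf f_{\mathrm t})=\mathbf K^{1/2}\boldsymbol\xi$. The Gaussian vector
$$\mathbf f_{\mathrm t}+\mathbf K_{\mathrm{tc}}(\mathbf K_{\mathrm{cc}}+\sigma^2\mathbf I)^{-1}(\mathbf y-\mathbf f_{\mathrm c}-\sigma\boldsymbol\xi')$$
has the posterior mean and covariance. Its second term is one further regression, and the matrix in that term has norm at most $N/\sigma^2$. We can therefore compute the vector within $e^{-c_1L}(1+\|\boldsymbol\xi\|+\|\boldsymbol\xi'\|)$ for any constant $c_1$. For large $c_1$, this coupling has root-mean-square error at most $\varepsilon$.

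**Arbitrary scale mixtures.** Let $T=e^{c_2L}$, with $L$ as in (1.1). Move the mass of $\nu$ outside $[r_{\min}/T,\,Tr_{\max}]$ to the nearest endpoint. This preserves $k(0)$ and changes the kernel by $O(T^{-2})$ at all distances in $[r_{\min},r_{\max}]$. For large $c_2$, Lemma 2.5 makes the change negligible in every regression above.

By the proof of Proposition 2.3, the new kernel consists of $O(L+\log(r_{\max}/r_{\min}))$ consecutive $a$-octaves, with $a$ depending only on $d$. After a change of units, Theorem 4.5 applies, and the rest of the argument is the same. □
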